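# ARBOR: Minimax-Optimal Amortization of Loading Estimation and Break Detection over Low-Dimensional Regime Families

Claude

*Autonomous unpublished manuscript*

## Abstract

An amortized encoder is shared across the windows of a high-dimensional panel, so that past windows can help with the present one. The FLARE break detector assumes that such an encoder recovers a loading space with error $\rho=(h\lambda)^{-1/2}$, where $h$ is the window length and $\lambda$ the factor strength. A single window of $p$ series allows only $\min\{1,\sqrt p\,\rho\}$. We determine what amortization can deliver when the loading spaces of $N$ unlabeled windows lie in an unknown family of fixed intrinsic dimension $d$ and smoothness $\beta$.

Consider the Gaussian factor model with fixed rank, white noise and $\lambda$ above a constant, and require success on all but a small fixed fraction of windows. Put $D=d/\beta$. Up to constants and truncation at one, the minimax estimation error $\varepsilon_N$ and the smallest detectable span change $\theta_N$ are given by

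$$\varepsilon_N^2=\rho^2+\min\Big\{p\rho^2,\Big(\frac{p\rho^2}{N}\Big)^{\frac{2}{2+D}}\Big\},\qquad \theta_N^2=\rho^2+\min\Big\{\sqrt p\,\rho^2,\Big(\frac{p\rho^4}{N}\Big)^{\frac{2}{4+D}}\Big\}.$$

The detection rate requires $Nh\lambda^2\gtrsim p$, and this condition is necessary. Given the model constants, a polynomial-time algorithm, ARBOR, attains both rates without break labels or logarithmic losses. For estimation it also tolerates unknown heteroskedastic and dependent sub-Gaussian noise, at an unavoidable additive cost $1/\lambda$.

## 1 Introduction

The loadings of a large panel change over time, and a forecaster must notice a change and relearn them from a short window. With weak factors, one window carries little information. If $p$ series are observed $h$ times and the factors have strength $\lambda=p^\delta$, the minimax subspace error is of order $\min\{1,\sqrt{p/(h\lambda)}\}$ (Cai et al., 2013). When $h\lambda^2\ll p$, a factor with a random direction cannot even be distinguished from noise (Baik et al., 2005; Onatski et al., 2013).

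FLARE (Anonymous, 2026) proposes to escape this limit by training one encoder on many unlabeled windows. Its guarantees rest on its Assumption 2, which says that the encoder has error $\rho=p^{-\delta/2}h^{-1/2}$. This is smaller than $\sqrt{p/(h\lambda)}$ by a factor $\sqrt p$, so it cannot follow from the single-window perturbation argument offered in that paper's Lemma B.1. Any such gain must come from the other windows. How large can the gain be, and how many windows does it take?

Other windows help only if regimes are related. We suppose that loading spaces come from an unknown *library* of low intrinsic dimension, as they do when a few unobserved states drive the loadings. The library may be curved or disconnected, may span all of $\mathbb R^p$, and may be visited with arbitrary frequencies. The difficulty is circular. To estimate a loading space we must pool similar windows, and to find similar windows we must compare loading spaces that no single window reveals.

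ARBOR (Amortized Robust Branching Over Regimes) resolves this from coarse scales to fine ones. A group of roughly similar windows has an approximately low-rank Gram matrix. Denoising that matrix sharpens the comparisons within the group, which can then be split into tighter groups. A robust spectral filter keeps early mistakes from compounding.

The paper has three main results. They concern fixed rank, factors of comparable strength, and success on all but a small fixed fraction of windows.

1. **The amortized subspace rate.** We find the minimax error for every archive size $N$, both for white Gaussian noise with $\lambda$ above a constant and for unknown dependent noise (Theorem 3).
2. **The amortized detection boundary.** For white Gaussian noise and $\lambda$ above a constant, we find the smallest detectable span change (Theorem 4). Vanishing breaks can be detectable even when the whole archive is too small to estimate the loadings.
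3. **The cost of the dimension-free rate.** In the white Gaussian model with independent regimes from an unknown law, the rate assumed by FLARE is attainable if and only if $N\gtrsim p\,(hp^\delta)^{d/(2\beta)}$ (Corollary 5).

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_j$ for the $j$-th largest singular value, and $P_S$ for the projection onto $S$. For subspaces of equal dimension, $\Delta(S,S')=\|P_S-P_{S'}\|\in[0,1]$ is the sine of the largest principal angle. For matrices $Y_i$ and an index set $G$, $Y_G$ is their horizontal concatenation. Constants $c,C$ depend only on the fixed parameters $(r,d,\beta,L)$ below, and $C_\alpha$ may also depend on $\alpha$.

## 2 Related Work

**Breaks and recurring regimes in factor models.** Retrospective procedures (Barigozzi et al., 2018; Duan et al., 2023), sequential subspace monitoring (Xie et al., 2020) and weak-factor tests (Fan et al., 2024) do not model a family from which regimes are drawn. Recurrence is modeled by Liu & Chen (2016), with finitely many hidden regimes, and by Pelger & Xiong (2022), with loadings that depend on an observed state. Cai et al. (2021) obtain rates for a subspace in a known constraint set. In our problem the states are hidden, may form a continuum, and range over a set that must itself be learned.

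**Multi-task and nonlinear factor models.** Recent minimax theory treats tasks that share a linear subspace (Agterberg, 2026; Cai et al., 2026) or have similar eigenspaces apart from outliers (Liu & Weng, 2026). The closest work to ours is Feng (2023), who applies local PCA to a nonlinear factor model. Under suitable conditions it attains the regression rate of Stone (1982), in a uniform loss stronger than ours. There each unit is a single vector, and neighbours are matched once by pairwise statistics. In our units, its Euclidean matching resolves squared distances of about $\sqrt p\,\rho^2$, the unamortized term of $\theta_N^2$. Manifold fitting (Fefferman et al., 2023; Shen et al., 2025) and distance denoising (Huang et al., 2026) use related geometry with different observations or targets. These results do not cover windows with latent factors that individually lie below the spectral threshold.

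**Clustering, filtering and random partitions.** The gap between $p/n$ for estimation and $\sqrt{p/n}$ for classification is known for Gaussian mixtures (Ndaoud, 2022), and our lower bounds place such mixtures on a grid. For many unstructured clusters, Even et al. (2024) give evidence of a computational gap. Our theorems show that none arises for libraries of fixed dimension. The algorithm borrows trees of local PCAs (Allard et al., 2012), padded random partitions (Gupta et al., 2003; Calinescu et al., 2005), spectral filtering (Diakonikolas et al., 2016; 2021) and Gaussian data splitting (Leiner et al., 2025). We add a filter for indefinite, debiased Gram matrices and a multiscale analysis that reuses the same noise at every scale.

## 3 ARBOR Framework

We first describe the data, and then the three components of the method: a spectral filter, a compression step and a regime tree.

### 3.1 Problem Setup

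Cut the observed stream into $N$ disjoint windows,

$$X_i=M_i+E_i\in\mathbb R^{p\times h},\qquad i=1,\dots,N.\tag{1}$$

Inside a regime, $M_i=\Lambda_iF_i$ is the product of a $p\times r$ loading matrix and an $r\times h$ factor path. Fix integers $r,d\ge1$ and reals $\beta,L\ge1$. Let $h\ge r$, $\lambda\ge1$, $\rho=(h\lambda)^{-1/2}$ and $D=d/\beta$.

The library $\mathcal A$ is an unknown set of $r$-dimensional subspaces. Window $i$ is *regular* if

$$S_i:=\operatorname{col}(M_i)\in\mathcal A,\qquad h\lambda\le\sigma_r(M_i)^2\le\sigma_1(M_i)^2\le Lh\lambda .\tag{2}$$

For the other windows, including those that straddle a break, $M_i$ is arbitrary. We are not told which windows are regular. Write $\Delta_{il}=\Delta(S_i,S_l)$.

The tasks are to estimate each $S_i$ and to decide whether two windows have the same loading space. A procedure may use all $N$ windows, so our lower bounds cover every encoder trained on them.

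### 3.2 Robust Cross-Window Spectral Filter

The routine $\mathrm{Filter}(\nu,k,u)$ acts on matrices $Y_i$ indexed by a cell $\mathcal C$. It sets $\tau=nu^2/k$, where $n$ is the size of $\mathcal C$ on entry, and then repeats the following steps.

1. Form $\Gamma=Y_{\mathcal C}^\top Y_{\mathcal C}-\nu I$. Let $V$ contain its orthonormal eigenvectors whose eigenvalues exceed $12\tau$ in absolute value. Let $V_i$ be the rows belonging to window $i$.
2. If $V$ has fewer than $8k$ columns, stop and return $\widehat\Gamma=VV^\top\Gamma$.
3. Otherwise delete one window, choosing $i$ with probability $\|V_i\|_F^2/\|V\|_F^2$.

Deletions are permanent. When each $Y_i$ has $r$ columns, define

$$\widehat\Delta_{il}=\Big[1-\sigma_r\big(\widehat\Gamma_{ii}^{-1/2}\widehat\Gamma_{il}\widehat\Gamma_{ll}^{-1/2}\big)^2\Big]_+^{1/2}\qquad(i\ne l).\tag{3}$$

Set $\widehat\Delta_{il}=1$ if either diagonal block is not positive definite, and set $\widehat\Delta_{ii}=0$.

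When $\nu=0$, we also form the truncated SVD $\widehat A_{\mathcal C}=Y_{\mathcal C}VV^\top$. The estimated loading space is $\widehat S_i=\operatorname{col}(\widehat A_i)$, with an arbitrary choice if this space does not have dimension $r$.

The working ranks used below are

$$k(s,u)=\big\lceil rL(\sqrt{rL}\,s/u)^d\big\rceil .$$

### 3.3 Temporal Compression

For white Gaussian noise, draw an independent copy $\widetilde E$ of the noise and put $X'=X+\widetilde E$, $X''=X-\widetilde E$ and $\nu_*=2p\rho^2$. For general noise, put $X'=X''=X$ and $\nu_*=0$.

Apply $\mathrm{Filter}(\nu_*,k(1,u_*),u_*)$ to all the matrices $\rho X_i'$, where $u_*$ is a small constant. Let $\widehat W_i\in\mathbb R^{h\times r}$ contain the top $r$ eigenvectors of $\widehat\Gamma_{ii}$. The compressed window is

$$Y_i=\rho X_i''\widehat W_i\in\mathbb R^{p\times r}.\tag{4}$$

This step estimates each factor path from the whole archive and discards the temporal directions that carry mostly noise.

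### 3.4 Regime Tree and Break Decisions

Given a depth $J\ge0$ and an integer $j_0\ge10$, define

$$s_j=2^{j-J},\qquad \alpha_j=(j+j_0)^{-2}\qquad(j\ge0),$$

$$t_j=\alpha_j^2s_j,\qquad u_j=\sqrt{\alpha_j}\,t_j,\qquad k_j=k(s_j,u_j)\qquad(j\ge1),$$

$$u_0=\sqrt r\,L^{3/2}s_0^\beta,\qquad t_0=u_0/\sqrt{\alpha_0},\qquad k_0=\lceil L\rceil .$$

The shift is $\nu=0$ for estimation and $\nu=2p\rho^2$ for detection. Appendix B specifies $u_*$, $j_0$ and $J$.

**Algorithm 1: ARBOR**

1. Relabel the windows uniformly at random, compress them, and place the survivors in one cell.
2. For $j=J,\dots,1$, process each cell as follows.
   - **Filter.** Run $\mathrm{Filter}(\nu,k_j,u_j)$ and compute (3).
   - **Repair.** While some triple has $\widehat\Delta_{il}>\widehat\Delta_{io}+\widehat\Delta_{ol}+3t_j$, delete all three windows.
   - **Split.** Draw $R$ uniformly from $[s_j/8,s_j/6]$, and draw $1/\alpha_j$ centres independently and uniformly from the cell. Assign each $i$ to the first centre $o$ with $\widehat\Delta_{io}\le R$. Delete unassigned windows. The groups become the new cells.
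3. Run $\mathrm{Filter}(\nu,k_0,u_0)$ in each final cell, or *leaf*.
4. For estimation, return the spaces $\widehat S_i$. For detection, declare "no break" between $i$ and $l$ exactly when they share a leaf and $\widehat\Delta_{il}\le t_0$.

Outputs for deleted windows are arbitrary. There are at most $N$ deletions and $J=O(\log(2+h\lambda))$ levels, so the running time is polynomial in $p,h,N$ and $\log\lambda$.

## 4 Theoretical Guarantees

The analysis uses one assumption on the regimes and one on the noise.

**Assumption 1 (Regime library).** *For all $0<t\le s$, every $\mathcal B\subseteq\mathcal A$ of diameter at most $s$ satisfies:*

*(a) $\mathcal B$ is a union of at most $L(s/t)^d$ sets of diameter at most $t$;*

*(b) some subspace $H$ with $\dim H\le L$ has $\|(I-P_H)P_S\|\le Ls^\beta$ for all $S\in\mathcal B$.*

*The expected number of irregular windows is at most $\eta N$.*

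**Assumption 2 (Noise).** *The matrix $E=[E_1,\dots,E_N]$ is independent of $(M_i)$ and satisfies one of the following.*

*(W) Its entries are independent standard Gaussians.*

*(G) $\mathbb E\|EQ\|^2\le L(p+m)$ for every deterministic $Q\in\mathbb R^{Nh\times m}$ with orthonormal columns.*

Assumption 1(b) is automatic when $\beta=1$ and $L\ge r$. Condition (G) permits unknown heteroskedasticity and dependence across both series and time. Neither assumption restricts the factor dynamics beyond (2).

Our lower bounds hold in the *Gaussian model*. In that model, $S_1,\dots,S_N$ belong to a library satisfying (a) and (b), all columns are independent given these spaces, and the columns of window $i$ have law $N(0,\lambda P_{S_i}+\Psi)$. Appendix A shows that the upper bounds apply to it with arbitrarily small fixed $\eta$.

A statement holds *outside an $\alpha$-fraction* if it holds for all windows, or all pairs of windows, in a random set $\mathcal G$ of regular windows with $\mathbb E(N-|\mathcal G|)\le\alpha N$. The two rates are

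$$\varepsilon_N^2=\rho^2+\min\big\{p\rho^2,(p\rho^2/N)^{2/(2+D)}\big\},\qquad \theta_N^2=\rho^2+\min\big\{\sqrt p\,\rho^2,(p\rho^4/N)^{2/(4+D)}\big\}.\tag{5}$$

All impossibility statements assume $p\ge2(r+d)$ and $L\ge L_0(r,d,\beta)$.

**Theorem 3 (Amortized subspace rate).**

*(i) Achievability. Let Assumptions 1–2 hold and $\alpha\in(0,1)$. Outside an $(\alpha+8\eta)$-fraction, ARBOR satisfies*

$$\Delta(\widehat S_i,S_i)\le\begin{cases}C_\alpha\,\varepsilon_N&\text{under (W), if }\lambda\ge C_\alpha,\\ C_\alpha(\varepsilon_N+1/\lambda)&\text{under (G).}\end{cases}$$

*(ii) Impossibility. For every estimator there is a Gaussian model with $\Psi=I$ in which*

$$\frac1N\sum_{i=1}^N\mathbb P\big\{\Delta(\widehat S_i,S_i)\ge c\min(\varepsilon_N,1)\big\}\ge\frac14 .$$

*(iii) Unknown noise. If $\Psi$ is only known to have spectrum in $[1/2,3/2]$, then (ii) holds with $\varepsilon_N+1/\lambda$ in place of $\varepsilon_N$.*

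Comparing the estimates detects breaks larger than a multiple of their error. The next theorem shows that much smaller breaks can be detectable.

**Theorem 4 (Amortized detection boundary).**

*(i) Achievability. Let Assumption 1 and (W) hold, with $\alpha\in(0,1)$, $\lambda\ge C_\alpha$ and $Nh\lambda^2\ge C_\alpha p$. Outside an $(\alpha+8\eta)$-fraction, ARBOR declares no break whenever $S_i=S_l$, and declares a break whenever $\Delta_{il}\ge C_\alpha\theta_N$.*

*(ii) Impossibility. Let $N$ be even, and take any rule that decides the pairs $(1,2),(3,4),\dots$. There is a Gaussian model with $\Psi=I$ in which each pair has distance either zero or at least $c\min(\theta_N,1)$, and the expected fraction of wrong decisions is at least $2/5$.*

*(iii) Pooled spectral threshold. If $Nh\lambda^2\le cp$, then (ii) holds with all nonzero distances equal to one.*

**Corollary 5 (Cost of the dimension-free rate).** *Consider the Gaussian model with $\Psi=I$, $L\ge L_0$ and $\lambda=p^\delta$, where $\delta\in(0,1]$ is fixed and $p\to\infty$. Let $S_1,\dots,S_N$ be independent draws from an unknown law on an unknown library. An encoder satisfying*

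$$\Delta(\widehat S_N,S_N)=O_P\big(p^{-\delta/2}h^{-1/2}\big)$$

*uniformly over libraries and laws exists if and only if $N\gtrsim p\,(hp^\delta)^{D/2}$.*

## 5 Implications

### 5.1 Effective Archive Size

At accuracy $t$, a library may contain $t^{-D}$ regions that must be learned separately. If they are visited equally often, each has about $n_t=\max(1,Nt^D)$ windows. Up to constants, the rates (5) solve

$$\varepsilon^2=\rho^2(1+p/n_\varepsilon),\qquad \theta^2=\rho^2\big(1+\sqrt{p/n_\theta}\big).$$

Amortization therefore replaces the dimension $p$ by $1+p/n_t$. The remaining term $\rho$ cannot be improved even when the library is known (Appendix B.4).

Table 1 gives an example in which every window lies far below the spectral threshold. In its second row, vanishing breaks are detectable although consistent estimation is impossible.

**Table 1:** Minimax orders for white noise, $\lambda=h=p^{1/4}$ and $d=\beta=2$.

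| Archive size | Estimation error | Smallest detectable break |
|---|---|---|
| $N\ll p^{1/4}$ | $1$ | none |
| $p^{1/4}\ll N\ll p^{1/2}$ | $1$ | $N^{-1/5}$ |
| $p^{1/2}\ll N\ll p^{5/4}$ | $(\sqrt p/N)^{1/3}$ | $N^{-1/5}$ |
| $N\gtrsim p^{5/4}$ | $p^{-1/4}$ | $p^{-1/4}$ |

### 5.2 The Role of Whitening

Theorem 3 separates the two ingredients of FLARE's encoder. Amortization removes the dependence on $p$. Having white noise, in place of an unknown well-conditioned covariance, removes the floor $1/\lambda$. The second gain changes the estimation rate only when $\varepsilon_N\ll1/\lambda$, which requires $h\gg\lambda$.

## 6 Conclusion

For libraries of fixed intrinsic dimension, we have determined up to constants how much unlabeled windows help in estimating loading spaces and in detecting changes between them. One polynomial-time construction attains both limits.

The results concern rank-preserving span changes at a fixed error level, and we give no average-run-length guarantee. The sharp detection boundary assumes white Gaussian noise. ARBOR takes $(r,d,\beta,L,\lambda)$ as input and processes the current window together with the archive, so it amortizes data and not computation. Its constants are large and grow rapidly with $d$, and we have not tested it empirically.

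## A Technical Details

**Gaussian matrix bounds.** For a $p\times q$ standard Gaussian matrix $Z$, integrating the tail bounds in Vershynin (2018, Theorems 4.4.5 and 4.6.1) gives

$$\mathbb E\|Z\|^2\le C(p+q),\qquad \mathbb E\|Z^\top Z-pI\|\le C(\sqrt{pq}+q).\tag{6}$$

**Examples.** Let $\Lambda(z)$, $z\in[0,1]^d$, be $\beta$-Hölder with singular values bounded above and below, and suppose that $z\mapsto\operatorname{col}\Lambda(z)$ is bi-Lipschitz. Its image satisfies Assumption 1(a). It satisfies (b) with $H$ spanned by the columns of the Taylor coefficients at one point. Both properties pass to subsets and, with a larger $L$, to finite unions.

Condition (G) holds whenever $\operatorname{vec}(E)$ is a sub-Gaussian vector with bounded sub-Gaussian norm. To see this, take a union bound for $x^\top EQy$ over $1/4$-nets of the two unit spheres.

**The Gaussian model.** Write $M_i=\sqrt\lambda\,U_iF_i$, with $U_i$ an orthonormal basis of $S_i$ and $F_i$ standard Gaussian. For every $\eta>0$ there is $\kappa=\kappa(r,\eta)$ such that, for all $h\ge r$, the spectrum of $F_iF_i^\top/h$ lies in $[1/\kappa,\kappa]$ with probability at least $1-\eta$. This follows from the law of large numbers for large $h$, and from almost sure invertibility for the finitely many other values. The upper bounds therefore apply with strength $\lambda/\kappa$ and a larger $L$, which changes only constants.

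**Remark A.1 (A specified window).** Suppose that the law of $(M_i,E_i)_{i\le N}$ is invariant under a group of permutations acting transitively on the windows. This holds in the Gaussian model with independent, identically distributed regimes that each last the same number of windows. The set $\mathcal G$ constructed below is a function of the relabeled pairs $(M_i,E_i)$ and of the algorithm's randomness. Since the relabeling is uniform, the law of $\mathcal G$ is invariant under the group. Hence $\mathbb P(i\notin\mathcal G)\le\alpha+8\eta$ for every fixed $i$.

## B Technical Proofs

In B.1–B.3 we condition on $(M_i)$ and on the initial relabeling. The set $\mathcal R$ of regular windows and their loading spaces are then deterministic.

### B.1 The Spectral Filter

For a decomposition $Y_i=A_i+Z_i$, define

$$\xi(G)=\|Z_G^\top Z_G-\nu I\|+\|P_{\operatorname{col}(A_G)}Z_G\|^2,\qquad \xi(\emptyset)=0 .$$

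This quantity is nondecreasing in $G$. If $\nu=0$, it is at most $2\|Z_G\|^2$. The next lemma is deterministic apart from the filter's own choices, and it assumes nothing about the windows outside $G$.

**Lemma B.1 (Filter).** *Run $\mathrm{Filter}(\nu,k,u)$ on a cell of size $n$. Suppose that a subset $G$ satisfies*

$$\|(I-P_H)A_G\|_F^2\le nu^2\ \text{ for some }H\text{ with }\dim H\le k,\qquad \xi(G)\le nu^2/k.\tag{7}$$

*(a) Given the past, each deletion removes a window outside $G$ with probability at least $1/8$.*

*(b) For the surviving $i,l\in G$ there are matrices $\widetilde A_i$ and numbers $e_i\ge0$ such that*

$$\sum_i e_i^2\le Cnu^2,\qquad \|\widetilde A_i-A_i\|\le e_i,\qquad \|\widehat\Gamma_{il}-\widetilde A_i^\top\widetilde A_l\|\le e_ie_l .$$

*If $\nu=0$, then also $\|\widehat A_i-A_i\|\le e_i$.*

*(c) Suppose that each $A_i$, $i\in G$, has $r$ columns, column space $S_i$ and singular values in $[1/2,\sqrt L]$. Then $|\widehat\Delta_{il}-\Delta_{il}|\le C_0(e_i+e_l)$. If $\nu=0$, then also $\Delta(\widehat S_i,S_i)\le C_0e_i$.*

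*Proof.* Recall that $k\tau=nu^2$. Let $\Pi$ project onto the top $2k$ left singular vectors of $A_G$, or onto $\operatorname{col}(A_G)$ if its rank is smaller. Put $T=(I-\Pi)A_G$ and $\widetilde A_i=\Pi Y_i$. By (7), $\sum_{j>k}\sigma_j(A_G)^2\le k\tau$. Hence $\|T\|_F^2\le k\tau$ and $\|T\|^2\le\tau$.

We have $Y_G^\top Y_G-\nu I=\widetilde A_G^\top\widetilde A_G+\Xi$, where

$$\Xi=T^\top T+T^\top Z_G+Z_G^\top T+(Z_G^\top Z_G-\nu I)-Z_G^\top\Pi Z_G .$$

The ranges of $T$ and $\Pi$ lie in $\operatorname{col}(A_G)$, so $\|\Xi\|\le4\tau$. Let $G'$ be the part of $G$ that is still present at a given iteration. The principal submatrix $\Gamma_{G'G'}$ then has at most $2k$ eigenvalues above $4\tau$ and none below $-4\tau$.

(a) Suppose that $V$ has $K\ge8k$ columns, of which $K_+$ have positive and $K_-$ negative eigenvalues. Put $B=V_{G'}^\top V_{G'}\preceq I$, where $V_{G'}$ keeps the rows belonging to $G'$, and put $w=K-\operatorname{tr}B$. The probability in question is $w/K$.

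Let $\mathcal U$ be the span of the eigenvectors of $B$ with eigenvalue at least $2/3$. Its codimension is at most $3w$. For $x\in\mathcal U$, let $y=V_{G'}B^{-1}x$, with the inverse taken on $\mathcal U$, and pad $y$ with zeros outside $G'$. Then $V^\top y=x$ and $\|y\|^2\le\frac32\|x\|^2$.

On the orthogonal complement of $\operatorname{col}(V)$, the matrix $\Gamma$ has norm at most $12\tau$. So if $x\ne0$ is supported on the coordinates with positive eigenvalues,

$$y^\top\Gamma y>12\tau\|x\|^2-12\tau(\|y\|^2-\|x\|^2)\ge4\tau\|y\|^2 .$$

These vectors $y$, together with zero, form a space of dimension at least $K_+-3w$ supported on $G'$. Therefore $K_+-3w\le2k$. The same argument for negative eigenvalues gives $K_--3w\le0$. Adding the two inequalities gives $6w\ge K-2k\ge3K/4$, so $w/K\ge1/8$.

(b) At termination, $\Omega=\widehat\Gamma_{G'G'}-\widetilde A_{G'}^\top\widetilde A_{G'}$ has rank at most $10k$ and norm at most $16\tau$. Thus $\operatorname{tr}|\Omega|\le160k\tau$. The factorization $\Omega=|\Omega|^{1/2}\operatorname{sign}(\Omega)|\Omega|^{1/2}$ gives

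$$\|\Omega_{il}\|^2\le\operatorname{tr}(|\Omega|_{ii})\operatorname{tr}(|\Omega|_{ll}).$$

Also $\|\widetilde A_G-A_G\|_F^2=\|T\|_F^2+\|\Pi Z_G\|_F^2\le3k\tau$.

If $\nu=0$, the matrix $\widehat A_{G'}-\Pi A_{G'}=(\widehat A-Y)_{G'}+Z_{G'}+T_{G'}$ has rank at most $10k$ and norm at most $(\sqrt{12}+2)\sqrt\tau$. Hence $\|\widehat A_{G'}-A_{G'}\|_F^2\le Ck\tau$.

Now take $e_i^2=\operatorname{tr}(|\Omega|_{ii})+\|\widetilde A_i-A_i\|_F^2$, and add $\|\widehat A_i-A_i\|_F^2$ when $\nu=0$.

(c) All distances lie in $[0,1]$, so we may assume that $e_i$ and $e_l$ are below a small constant. Then

$$\Delta(\operatorname{col}\widetilde A_i,S_i)\le\|\widetilde A_i-A_i\|/\sigma_r(A_i)\le2e_i,$$

and the same holds for $\widehat A_i$ when $\nu=0$.

The bracket in (3) is a Lipschitz function of the three blocks, as long as they are bounded and the diagonal blocks are uniformly positive definite. At the Gram blocks of $\widetilde A$ it equals $\Delta(\operatorname{col}\widetilde A_i,\operatorname{col}\widetilde A_l)^2$. By (b), its value at $\widehat\Gamma$ differs from this by at most $C(e_i+e_l)^2$. The inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ finishes the proof. ∎

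### B.2 Error Accounting and Compression

For the analysis, each window is *good*, *bad* or *deleted*. Initially the regular windows are good and the others are bad. At specified points we *demote* good windows to bad. These labels depend on the true signals, the noise and the algorithm's past choices. The algorithm does not see them.

Before each call of the filter, we demote all good windows of the cell if they violate the second condition in (7).

The first condition in (7) always holds. In every call, the good windows will have $\operatorname{col}(A_i)=S_i$ and $\|A_i\|_F\le\sqrt{rL}$. Their spaces will have diameter at most $s$, where $s=1$ in the compression step and $s=s_j$ at level $j$. Cover these spaces by sets of diameter $u/\sqrt{rL}$, and let $H$ be the sum of one member from each set. Assumption 1(a) gives $\dim H\le k(s,u)$, and $\|(I-P_H)A_i\|_F\le u$. At the leaves, Assumption 1(b) gives the same conclusion for $(k_0,u_0)$.

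**Lemma B.2 (Accounting).** *Suppose that every triple deleted in a repair step contains a bad window, and that the split step deletes only bad windows. Let $\mathcal G$ be the final good set, and let $N_{\rm bad}$ count the windows that are irregular or ever demoted. Then $\mathbb E(N-|\mathcal G|)\le8\,\mathbb EN_{\rm bad}$.*

*Proof.* At each deletion step, consider the number of good windows deleted minus seven times the number of bad windows deleted. Its conditional expectation is at most zero, by Lemma B.1(a) for the filter and by hypothesis for the other steps. There are at most $N$ such steps, and each window is deleted at most once. So the expected number of windows deleted while good is at most $7\,\mathbb EN_{\rm bad}$. ∎

The factor 8 is thus paid once for the whole tree.

Put $\gamma=1/\lambda+\sqrt{p/(Nh\lambda^2)}$ under (W), and $\gamma=1/\lambda+p\rho^2/N$ under (G). Decompose the compressed window (4) as $Y_i=A_i+Z_i$ with $A_i=\rho M_i\widehat W_i$.

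**Lemma B.3 (Compression).** *For every $\alpha\in(0,1)$ there are $u_*,\gamma_0>0$ such that, if $\gamma\le\gamma_0$, compression requires at most $\alpha N$ expected demotions and leaves a good set $\mathcal G_0$ with the following properties.*

*(a) For $i\in\mathcal G_0$, the matrix $A_i$ has column space $S_i$ and singular values in $[1/2,\sqrt L]$.*

*(b) Every deterministic nonempty $B\subseteq\mathcal R$ satisfies $\mathbb E\,\xi(B\cap\mathcal G_0)\le\psi(|B|)$, where*

$$\psi(n)=\begin{cases}C\rho^2(\sqrt{pn}+n)&\text{under (W) with }\nu=2p\rho^2,\\ C\rho^2(p+n)&\text{under (W) with }\nu=0,\\ C\rho^2(p+n)+C_\alpha n\gamma/\lambda&\text{under (G) with }\nu=0.\end{cases}\tag{8}$$

*Proof.* Apply Lemma B.1 to the uncompressed matrices $\rho X_i'$, with signals $\rho M_i$, and write $k_*=k(1,u_*)$. For these matrices, (6) or (G) gives $\mathbb E\,\xi(\mathcal R)\le CN\gamma$. So (7) fails with probability at most $Ck_*\gamma/u_*^2$.

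When (7) holds, Lemma B.1(b) gives

$$\|\widehat\Gamma_{ii}-\rho^2M_i^\top M_i\|\le2e_i^2+2\sqrt L\,e_i .$$

Demote the windows for which the right side exceeds $1/8$. There are at most $Cu_*^2N$ of them. Choose first $u_*$ and then $\gamma_0$ so that these two sources contribute at most $\alpha N/2$ expected demotions.

For a remaining good window, $\widehat\Gamma_{ii}$ has $r$ eigenvalues at least $7/8$, and its other eigenvalues are at most $1/8$. Every unit vector $x$ orthogonal to $\widehat W_i$ therefore has $\|\rho M_ix\|^2\le1/4$. Since $\sigma_r(\rho M_i)\ge1$, we get $\sigma_r(\rho M_i\widehat W_i)\ge1/2$. This proves (a).

Under (W), $E-\widetilde E$ is independent of $X'$. Conditionally on $X'$ and the filter's choices, the set $\mathcal G_0$ and the matrices $A_i$ are fixed, and the $Z_i$ have independent $N(0,2\rho^2)$ entries. The column space in $\xi$ has dimension at most $r|B|$, so (6) gives the first two lines of (8).

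Under (G), let $W_i$ be an orthonormal basis of the row space of $M_i$. The truncated SVD computed during compression is $\rho\widehat PX_i$, for a projection $\widehat P$ of rank below $8k_*$. Its top $r$ right singular vectors are $\widehat W_i$, with singular values at least $\sqrt{7/8}$. Because $M_i(I-W_iW_i^\top)=0$,

$$\omega_i:=\|(I-W_iW_i^\top)\widehat W_i\|\le2\rho\|\widehat PE_i\|_F .$$

Summing over the good windows gives

$$\mathbb E\sum_i\omega_i^2\le32k_*\rho^2\,\mathbb E\|E\|^2\le32k_*LN\gamma .$$

Demote those with $\omega_i^2>\omega^2:=64k_*L\gamma/\alpha$. This costs at most $\alpha N/2$ in expectation. Decrease $\gamma_0$ so that $\omega\le1$.

Splitting each $\widehat W_i$ into its components along and orthogonal to $W_i$ gives

$$\|Z_{B\cap\mathcal G_0}\|\le\rho\big\|[E_iW_i]_{i\in B}\big\|+\omega\rho\|E_B\| .$$

Both matrices on the right have the form $EQ$ with $Q$ deterministic. With $n=|B|$, condition (G) yields

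$$\mathbb E\,\xi(B\cap\mathcal G_0)\le4L\rho^2\{p+rn+\omega^2(p+nh)\}.$$

Since $\rho^2h=1/\lambda$, this is the third line of (8). ∎

### B.3 The Regime Tree and Achievability

**Proposition B.4 (Tree).** *Suppose that the conclusions of Lemma B.3 hold, and put $n_0=\max(1,Ns_0^d)$. For every $\alpha\in(0,1)$ there are $j_0$ and $c_1>0$, depending only on $\alpha,r,d,\beta,L$, with the following property. If*

$$\psi(n_0)/n_0\le c_1s_0^{2\beta},\tag{9}$$

*then the tree requires at most $\alpha N$ expected demotions, and the hypotheses of Lemma B.2 hold. For the windows $i,l$ that are good at the end:*

*(a) if $S_i=S_l$, they share a leaf;*

*(b) if they share a leaf, $|\widehat\Delta_{il}-\Delta_{il}|\le t_0$;*

*(c) if $\nu=0$, then $\Delta(\widehat S_i,S_i)\le t_0$.*

*Proof.* Constants $C$ in this proof do not depend on $j_0$ or $J$. Since $2(10/11)^4>1$, we have $t_{j+1}\ge\alpha_j^2s_j$ for all $j\ge0$. Call the leaf step level $0$. We maintain two invariants on entry to each level $j$:

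- **(I1)** Good windows in the same cell have distance at most $s_j$.
- **(I2)** Good windows in different cells have distance greater than $t_{j+1}$.

Both are trivial at level $J$. We show that each level requires at most $C\alpha_jN$ expected demotions.

*Step 1: cells with too much noise.* The cells depend on the noise, so we compare them with deterministic balls. Take a maximal subset of $\{S_i:i\in\mathcal R\}$ with mutual distances greater than $s_j$. For each of its points $a$, let $B_a$ be the set of regular windows within $2s_j$ of $a$. By Assumption 1(a), there are at most $\min(N,Ls_j^{-d})\le LN/n_0$ balls, and each window belongs to at most $4^dL$ of them.

Each function in (8) is nondecreasing with $\psi(n)/n$ nonincreasing, so $\psi(n)\le\psi(n_0)(1+n/n_0)$. Therefore

$$\sum_a\psi(|B_a|)\le CN\psi(n_0)/n_0\le Cc_1Ns_0^{2\beta}.$$

By (I1), the good set $G$ of each cell lies in some $B_a\cap\mathcal G_0$. By (I2), one ball contains at most $L(4s_j/t_{j+1})^d\le C\alpha_j^{-2d}$ nonempty good sets. Monotonicity of $\xi$ now gives

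$$\mathbb E\sum_{\text{cells}}\xi(G)\le Cc_1\alpha_j^{-2d}Ns_0^{2\beta}.$$

A cell that violates (7) has fewer than $k_j\xi(G)/u_j^2$ windows. For $j\ge1$ we have $k_j/u_j^2\le C\alpha_j^{-5d/2-5}s_j^{-2}$, and at the leaves $k_0/u_0^2\le Cs_0^{-2\beta}$. As $s_0^{2\beta}\le4^{-j}s_j^2$, the expected number demoted in this step is at most

$$Cc_14^{-j}\alpha_j^{-5d-5}N .$$

Choose $c_1=\min_{j\ge0}4^j\alpha_j^{5d+6}$, which is positive. The bound becomes $C\alpha_jN$.

*Step 2: inaccurate windows.* After the filter, demote the good windows with $C_0e_i>t_j/2$. By Lemma B.1(b), a cell of entry size $n$ has at most $Cnu_j^2/t_j^2=C\alpha_jn$ of them. The remaining good pairs in the cell satisfy

$$|\widehat\Delta_{il}-\Delta_{il}|\le t_j.\tag{10}$$

At level $0$ this proves (b). Lemma B.1(c) gives (c), and (I2) gives (a).

For $j\ge1$, (10) shows that every triple deleted in the repair step contains a bad window. After repair, all surviving triples obey the triangle inequality up to $3t_j$, whether their members are good or bad.

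*Step 3: splitting.* Demote a good window $i$ if $|\widehat\Delta_{io}-R|\le5t_j$ for some centre $o$. The radius is uniform on an interval of length $s_j/24$, so this has probability at most $\alpha_j^{-1}\cdot240t_j/s_j=240\alpha_j$.

Also demote the unassigned good windows before they are deleted. To count them, partition the windows that were good after repair into at most $16^dL$ pieces of diameter at most $s_j/16$. By (10) and $t_j\le10^{-4}s_j$, a piece that contains a centre is entirely assigned. A piece of size $x$ therefore contributes at most $xe^{-x/(\alpha_jn)}\le\alpha_jn$ in expectation.

*Step 4: the invariants.* Two good windows assigned to the same centre have

$$\Delta_{il}\le2R+4t_j\le s_j/2=s_{j-1},$$

which is (I1) at the next level.

Next, let $i,l$ be good windows from the same parent with $\Delta_{il}\le t_j$. Then $\widehat\Delta_{il}\le2t_j$, so $|\widehat\Delta_{io}-\widehat\Delta_{lo}|\le5t_j$ for every centre. Because $i$ was not demoted, $\widehat\Delta_{io}$ and $\widehat\Delta_{lo}$ lie on the same side of $R$. The two windows thus enter the same child. Good windows from different parents are more than $t_{j+1}\ge t_j$ apart. This proves (I2).

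Finally, $\sum_{j\ge0}\alpha_j\le1/(j_0-1)$. A large $j_0$ makes the total expected number of demotions at most $\alpha N$. ∎

*Proof of Theorems 3(i) and 4(i).* Use Lemma B.3 and Proposition B.4, each with $\alpha/16$. Let $e$ be the claimed rate, namely $\varepsilon_N$, $\varepsilon_N+1/\lambda$ or $\theta_N$. Put $t=C_1e$, where $C_1\ge1$ is a large constant depending on $\alpha$.

If $t>1$, the claims are met by arbitrary estimates and by never declaring a break, and we let ARBOR return these outputs. Otherwise choose $J$ so that $t\le s_0^\beta<2^\beta t$. Then $n_0\ge\max(1,Nt^D)$.

For estimation, (5) implies that $p\rho^2\le\varepsilon_N^2$ or $p\rho^2/N\le\varepsilon_N^{2+D}$. In either case, since $\varepsilon_N\le t\le1$,

$$p\rho^2/n_0\le\varepsilon_N^2,\qquad p\rho^2/N\le\varepsilon_N^2\le C_1^{-2}.$$

Moreover $1/\lambda$ is small, by hypothesis under (W) and because $t\le1$ under (G). Hence $\gamma\le\gamma_0$ when the constants are large. Under (G) we also have $\gamma/\lambda\le\lambda^{-2}+\varepsilon_N^2$.

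For detection, $\gamma\le\gamma_0$ holds by hypothesis, and the same dichotomy gives $\rho^2\sqrt{p/n_0}\le\theta_N^2$.

In all cases $\psi(n_0)/n_0$ is at most $e^2$ times a constant that does not depend on $C_1$. So (9) holds when $C_1$ is large.

Lemma B.2, averaged over $(M_i)$, gives $\mathbb E(N-|\mathcal G|)\le(\alpha+8\eta)N$. Also $t_0$ is at most a constant multiple of $e$. Proposition B.4(c) proves Theorem 3(i). By parts (a) and (b), the decision on a good pair is correct whenever $\Delta_{il}=0$ or $\Delta_{il}>2t_0$. This proves Theorem 4(i). ∎

### B.4 Impossibility

Write $\mathbb R^p=\mathbb R^r\oplus\mathbb R^d\oplus\mathbb R^q$, where $q\ge p/2$, and let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of the first block. For $x\in\mathbb R^d\oplus\mathbb R^q$ with $\|x\|\le2$, put $S(x)=\operatorname{span}(\mathbf e_1+x,\mathbf e_2,\dots,\mathbf e_r)$. Then

$$\tfrac15\|x-x'\|\le\Delta(S(x),S(x'))\le\|x-x'\|.\tag{11}$$

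The upper bound holds because $\|\mathbf e_1+x\|\ge1$. For the lower bound, the squared sine equals

$$\frac{\|x-x'\|^2+\|x\|^2\|x'\|^2-\langle x,x'\rangle^2}{(1+\|x\|^2)(1+\|x'\|^2)}\ge\frac{\|x-x'\|^2}{25}.$$

Fix $b\in(0,1]$ and put $g=b^{1/\beta}\ge b$. The set of *sites* $\mathcal Z=g\mathbb Z^d\cap[0,d^{-1/2}]^d$ has $K\ge cb^{-D}$ elements.

**Lemma B.5 (Least favorable libraries).** *For any unit vectors $v_z\in\mathbb R^q$, the library $\{S(z\pm bv_z):z\in\mathcal Z\}$ satisfies Assumption 1(a)–(b) with a constant $L_0(r,d,\beta)$.*

*Proof.* By (11), the sites of a subset of diameter at most $s$ lie in a cube of side $5s$. If $t\ge4b$, cut this cube into at most $C(s/t)^d$ pieces of diameter at most $t/2$. The corresponding sets of subspaces have diameter at most $t/2+2b\le t$. If $t<4b$, the subset has at most $2(1+5s/g)^d\le2(1+20s/t)^d$ elements. This proves (a).

If $5s<g$, the subset has a single site and lies in a space of dimension $r+1$. Otherwise $H=\mathbb R^r\oplus\mathbb R^d$ leaves a residual of at most $b=g^\beta\le(5s)^\beta$. This proves (b). ∎

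Draw the $v_z$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. Give window $i$ a uniform site $z_i$ and an independent uniform sign $\zeta_i$, and let $S_i=S(z_i+\zeta_ibv_{z_i})$. For estimation the sites are independent. For detection the two windows of a pair share a site, and different pairs are independent. It suffices to bound the Bayes risks under these priors.

Reveal the sites and the factors. The norm of $\mathbf e_1+z_i+\zeta_ibv_{z_i}$ does not depend on $(\zeta,v)$, so only the last $q$ rows of the data are informative. Projecting them onto the first factor path $f_i\in\mathbb R^h$ gives the sufficient statistics

$$y_i\sim N(\zeta_ia_iv_{z_i},I_q),\qquad a_i^2\le\lambda b^2\|f_i\|^2,\tag{12}$$

with $a_i\ge0$ known. The upper bounds $\lambda b^2\|f_i\|^2$ are independent of each other and of the sites. Their mean is $\mu=b^2/\rho^2$.

Fix $i$, write $v=v_{z_i}$, and reveal all signs except $\zeta_i$. The other windows at this site reduce to

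$$w\sim N(\bar av,I_q),\qquad \bar a^2=\sum_{l\ne i:\,z_l=z_i}a_l^2,\qquad \mathbb E\,\bar a^2\le(1+N/K)\mu.\tag{13}$$

Below, $c_2$ is a sufficiently small constant.

*Proof of Theorem 3(ii).* Take $b=c_2\min(\varepsilon_N,1)$.

Suppose first that $\varepsilon_N^2\le2\rho^2$, so that $\mu\le2c_2^2$. Reveal the whole library as well. The two candidates for $S_i$ are at least $2b/5$ apart, and their laws have total variation distance at most $a_i$. The error is therefore at least $b/5$ with probability at least $(1-\sqrt\mu)/2\ge1/4$.

Otherwise $b^2\le2c_2^2p\rho^2$ and $b^{2+D}\le2c_2^2p\rho^2/N$. Reveal $\zeta_i$. The data about $v$ reduce to one draw from $N(a_+v,I_q)$, where $a_+^2=\bar a^2+a_i^2$ and

$$\mathbb E\,a_+^2\le(2+N/K)\mu\le Cc_2^2q .$$

Any estimator gets each coordinate sign of $v$ wrong with probability at least $1/2-\mathbb E\,a_+/\sqrt q\ge0.45$. It therefore gets at least a quarter of the signs wrong with probability at least $(0.45-0.25)/0.75>1/4$.

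Apply this to the sign vector $\hat v$ that minimizes $\Delta(\widehat S_i,S(z_i+\zeta_ib\hat v))$. On the event just described, $\|\hat v-v\|\ge1$. The triangle inequality and (11) then give $\Delta(\widehat S_i,S_i)\ge b/10$. ∎

*Proof of Theorem 3(iii).* Choose $S,S'$ at distance $1/(2\lambda)$, and put $\Psi'=I+\lambda(P_S-P_{S'})$. Its spectrum lies in $[1/2,3/2]$, and $\lambda P_S+I=\lambda P_{S'}+\Psi'$. The two models without breaks generate the same data. In one of them, the average probability of an error of at least $1/(4\lambda)$ is at least $1/2$. Combine this with part (ii). ∎

*Proof of Theorem 4(ii).* Take $b=c_2\min(\theta_N,1)$. A pair has a break exactly when its signs differ, and the break then has size at least $2b/5$. Once the other signs are revealed, deciding the pair that contains $i$ amounts to guessing $\zeta_i$ from $(w,y_i)$.

Let $P_\pm$ be the two laws of $(w,y_i)$. They have the same two marginals, and we let $Q$ be the product of these marginals. The addition formula for $\cosh$ gives

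$$\frac{dP_\pm}{dQ}=\prod_{m=1}^q\Big[1\pm\tanh\frac{\bar aw_m}{\sqrt q}\,\tanh\frac{a_iy_{i,m}}{\sqrt q}\Big].$$

For $U\sim N(\pm x,1)$, we have $\mathbb E\tanh^2(xU)\le\min\{1,x^2(1+x^2)\}\le\min\{1,2x^2\}$. Hence

$$1+\chi^2(P_\pm\|Q)\le e^{\phi},\qquad \phi=2a_i^2\min\{1,2\bar a^2/q\}.$$

It follows that $\mathrm{TV}(P_+,P_-)\le\min\{1,\sqrt{e^\phi-1}\}\le\sqrt{2\phi}$. By (12) and (13),

$$\mathbb E\,\phi\le2\mu\min\{1,2(1+N/K)\mu/q\}.$$

If $\theta_N^2\le2\rho^2$, this is at most $4c_2^2$. Otherwise $b^4\le4c_2^4p\rho^4$ and $b^{4+D}\le4c_2^4p\rho^4/N$, so

$$\mathbb E\,\phi\le C\,\frac{b^4+Nb^{4+D}}{p\rho^4}\le Cc_2^4 .$$

For small $c_2$, each pair is decided wrongly with probability at least $2/5$. ∎

*Proof of Theorem 4(iii).* Fix $r-1$ coordinate vectors, and take two disjoint blocks of $q\ge p/4$ other coordinates. Let $v_+$ and $v_-$ be independent uniform sign vectors of unit norm on these blocks. Let $S_\pm$ be spanned by $v_\pm$ and the fixed vectors, so that $\Delta(S_+,S_-)=1$. Assign each window one of these two spaces by an independent fair label.

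Given the labels, the entries affected by $v=v_+$ form a $q\times n$ matrix $\sqrt\lambda\,vf^\top+Z$, with $n\le Nh$ and with $f$ and $Z$ standard Gaussian. There is nothing to bound if $n=0$. Otherwise condition on $\|f\|$, put $\bar f=f/\|f\|$, and let primes denote independent copies. Write $x=\lambda^2\|f\|^4/(nq)$. If $x<1$, the second moment of the likelihood ratio against pure noise is

$$\mathbb E\exp\big(\lambda\|f\|^2\langle v,v'\rangle\langle\bar f,\bar f'\rangle\big)\le\mathbb E\exp\big(xn\langle\bar f,\bar f'\rangle^2/2\big)\le(1-x)^{-1/2}.$$

The first step is Hoeffding's lemma. The second uses $\mathbb E\langle\bar f,\bar f'\rangle^{2m}\le(2m-1)!!/n^m$.

Since $(1-x)^{-1/2}\le1+x$ for $x\le1/2$, the total variation distance from pure noise is at most $\sqrt{2x}$ for every $x$. Also $\mathbb E\,x=\lambda^2(n+2)/q\le12Nh\lambda^2/p$. The same bounds hold for $v_-$.

Thus, for every labeling, the law of the data is within $2\sqrt{24Nh\lambda^2/p}$ of one law that does not depend on the labels. When this distance is at most $1/10$, each pair is decided wrongly with probability at least $2/5$. ∎

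### B.5 The Dimension-Free Rate

*Proof of Corollary 5.* Here $p\to\infty$ and $\rho\to0$. By (5), $\min(\varepsilon_N,1)=O(\rho)$ holds exactly when $N\gtrsim p\rho^{-D}=p(hp^\delta)^{D/2}$.

For necessity, the proof of Theorem 3(ii) applies to the fixed window $i=N$. Given the vectors $v_z$, its regimes are independent and identically distributed. Some library and law therefore force an error of at least $c\min(\varepsilon_N,1)$ with probability at least $1/4$.

For sufficiency, Theorem 3(i), the reduction in Appendix A and Remark A.1 give, for each $m\ge1$, an estimator $\widehat S^{(m)}$ of $S_N$. Its error is at most $C_m\rho$ with probability at least $1-2^{-m}$ whenever $\lambda\ge C_m$. We may take $C_m$ increasing to infinity. Put $R_m=C_m\rho$ if $\lambda\ge C_m$, and $R_m=\max(1,C_m\rho)$ otherwise.

We combine these estimators by the method of Lepski (1991). Let $\hat m$ be the smallest $m$ such that $\Delta(\widehat S^{(m)},\widehat S^{(m')})\le2R_{m'}$ for all $m'\ge m$. With probability at least $1-2^{1-m}$, every estimator with index $m'\ge m$ has error at most $R_{m'}$. On that event $\hat m\le m$, and so $\Delta(\widehat S^{(\hat m)},S_N)\le3R_m$. For each fixed $m$, we have $R_m=C_m\rho$ for all large $p$. This is the required uniform $O_P(\rho)$ bound. ∎
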